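\documentclass[10pt]{elsarticle}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vect}{vec}

\def\T{\mathrm{T}}
\def\d{\mathrm{d}}
\def\Id{\mathrm{Id}}
\def\eps{\varepsilon}
\def\V{\mathbb{V}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{Sharp Exponents for the Spectral Stability Test of Slowly Varying\\ Linear Symmetric Matrix-Valued Systems}
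\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear systems that preserve the cone of positive semidefinite $n\times n$ matrices describe the second moments of many stochastic systems. In the time-invariant case, the spectrum of the generator decides their stability. We determine how far this test extends to time-varying systems. Suppose that the generators have norm at most one and spectral abscissa at most $-\gamma$. For fixed $n\ge2$ and $\gamma\to0$, the largest speed of variation of the generator that guarantees uniform exponential stability is of order exactly $\gamma^{2n-1}$. The classical freezing method, applied after vectorization, only allows $\gamma^{n(n+1)/2+1}$. Unstable periodic diffusions are constructed to show that the exponent cannot be lowered. For block-diagonal states with $M$ blocks, the sharp exponent is $2n-M$, which gives $n$ for linear positive systems. It increases by exactly one when the abscissa is averaged over time. For a single block, it drops to the noise-free value $n+1$ when the drift and noise matrices are bounded and the speed is measured on them. Sharp exponents are also obtained in discrete time and for the transient growth of time-invariant systems, together with the asymptotic worst-case dwell-time.
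\end{abstract}

\end{frontmatter}

\section{Introduction}

The second moments of linear diffusions, of Markov jump linear systems and of systems with Poissonian jumps or sampling can all be described by equations of the form
\begin{equation}\label{eq:CT}
\dot X(t)=\cC_t(X(t)),\qquad \cC_t(X)=\He[A_0(t)X]+\sum_{i=1}^NA_i(t)XA_i(t)^\T+\mu(t)X,
\end{equation}
whose state is a positive semidefinite $n\times n$ matrix. Briat \cite{Briat} builds a unified stability theory on this observation; see also \cite{Damm,Dragan}. Two kinds of conditions appear there. A time-invariant system is stable exactly when the spectral abscissa $\alpha(\cC)$ is negative \cite[Theorem 3.4]{Briat}. A time-varying system requires a bounded solution of a Lyapunov differential inequality on the whole half-line \cite[Theorem 3.3]{Briat}. The first test is much easier to use, and we ask how fast $\cC_t$ may vary before applying it at each frozen time gives a wrong answer.

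For vector systems, this is the subject of the freezing method \cite{Rosenbrock,Desoer,Coppel,Ilchmann,Gao}. If an $m\times m$ matrix $A(t)$ is bounded, is $\delta$-Lipschitz and has abscissa at most $a$, then the growth rate of $\dot x=A(t)x$ is at most $a+O(\delta^{1/(m+1)})$ \cite{Alekseev,Vinograd}. This exponent is attained; see \cite{Izobov}. To our knowledge, the best general result available for \eqref{eq:CT} is this bound with $m=n(n+1)/2$. A margin $\gamma$ then tolerates a speed of order $\gamma^{n(n+1)/2+1}$. Spectral estimates for quantum Markov processes \cite{Szehr} similarly involve a minimal polynomial whose degree can be quadratic in $n$. Briat points out that vectorization discards the cone and thereby inflates the number of variables of a Lyapunov function. We show that it also gives the wrong exponent, and we find the right one.

To include Markov jump systems and linear positive systems, we allow the state to be block-diagonal, with $M$ blocks of total size $n\ge2$, and we set
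\begin{equation*}
d:=2n-M.
\end{equation*}
The main result states that if $\|\cC_t\|\le L$ and $t\mapsto\cC_t$ is $\delta$-Lipschitz, then the uniform growth rate $\Lambda$ satisfies
\begin{equation}\label{eq:main}
\Lambda\le\sup_{t\ge0}\alpha(\cC_t)+72\,n^{3/2}L\left(\frac{\delta}{L^2}\right)^{1/d}.
\end{equation}
For every block structure, we construct periodic systems of the form \eqref{eq:CT} that attain the exponent $1/d$. The bound holds for all cone-preserving generators, whether or not they have that form. It improves on vectorization for every block structure. For instance, for a diffusion with ten states, the admissible speed is of order $\gamma^{19}$ instead of $\gamma^{56}$.

Two variants have different answers, and both are sharp. If the supremum in \eqref{eq:main} is replaced by a time average, the exponent is $1/(d+1)$. If $M=1$ and the coefficients of \eqref{eq:CT} are themselves bounded and $\delta$-Lipschitz, the exponent is $1/(n+1)$, as if there were no noise. Throughout, sharpness refers to the exponents. The prefactor $n^{3/2}$ is not claimed to be optimal.

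Following Rosenbrock and Desoer, we use the solution $P$ of the frozen Lyapunov equation. Three additional steps lead to \eqref{eq:main}. The first one is an inequality between the resolvent of a generator and its square, with a constant that does not involve the norm of the generator. The second one deduces from it that consecutive eigenvalues of $P$ cannot be too far apart. The third one shows that the dominant part of the variation of $P$ is a multiple of $P$, so that it disappears when $P$ is normalized.\\

\noindent\textbf{Outline.} Section \ref{sec:prelim} contains the definitions and the resolvent inequality. Time-invariant systems are treated in Section \ref{sec:LTI}. The bounds for slowly varying systems and the matching examples are given in Section \ref{sec:CT} for continuous time and in Section \ref{sec:DT} for discrete time. Both sections end with applications.\\

\noindent\textbf{Notations.} We write $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices, $\preceq$ for the semidefinite order, $\langle X,Y\rangle:=\trace(XY)$ and $\He[A]:=A+A^\T$. The spectral, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $P\succ0$, we set $\cond(P):=\|P\|\|P^{-1}\|$. The natural basis of $\mathbb{R}^n$ is $e_1,\ldots,e_n$. The adjoint, the spectral abscissa and the spectral radius of an operator $\cC$ are $\cC^*$, $\alpha(\cC)$ and $\rho(\cC)$.

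\section{Preliminaries}\label{sec:prelim}

Fix positive integers $n_1,\ldots,n_M$ with sum $n\ge2$, and let
\begin{equation*}
\V:=\{\diag(X_1,\ldots,X_M):\ X_i\in\mathbb{S}^{n_i}\},\qquad d:=2n-M=\sum_{i=1}^M(2n_i-1).
\end{equation*}
We have $2\le d\le\dim\V$. Orthonormal eigenvectors of an element of $\V$ are always chosen so that each of them is supported in a single block. The norm $\|\cC\|$ of an operator on $\V$ is the one induced by the nuclear norm. By duality, it is also the best constant in $\|\cC^*(Y)\|\le\|\cC\|\|Y\|$, $Y\in\V$.

\begin{definition}
A linear operator on $\V$ is \textbf{positive} if it maps positive semidefinite matrices to positive semidefinite matrices. A linear operator $\cC$ on $\V$ is a \textbf{generator} if $e^{t\cC}$ is positive for all $t\ge0$.
\end{definition}

Every operator of the form \eqref{eq:CT} that leaves $\V$ invariant is a generator \cite[Proposition 3.1]{Briat}. By splitting a matrix into its positive and negative parts, one sees that the norm of a positive operator is attained on positive semidefinite matrices. The next facts are standard. Statement (b) is the cross-positivity property of \cite{Schneider}.

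\begin{proposition}\label{prop:basic}
Every positive operator is a generator, and every generator $\cC$ has the following properties:
\begin{enumerate}[(a)]
\item The operators $\cC^*$ and $\cC+c\,\Id$, $c\in\mathbb{R}$, are generators.
\item If $Y\in\V$, $Y\succeq0$ and $Yx=0$, then $x^\T\cC(Y)x\ge0$.
\item If $\alpha(\cC)<0$, then $-\cC^{-1}$ is positive and preserves positive definiteness.
\item If $P\in\V$, $P\succ0$ and $\cC^*(P)\preceq zP$, then $\langle P,e^{t\cC}X\rangle\le e^{zt}\langle P,X\rangle$ for $X\succeq0$ and $t\ge0$. In particular, $\|e^{t\cC}\|\le\cond(P)e^{zt}$ and $\alpha(\cC)\le z$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim follows from the exponential series, and (a) from the self-duality of the cone. For (b), the function $x^\T e^{t\cC}(Y)x$ is nonnegative and vanishes at $t=0$. For (c), write $-\cC^{-1}=\int_0^\infty e^{t\cC}\d t$. For (d), differentiate $\langle P,e^{t\cC}X\rangle$.
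\end{proof}

All the upper bounds of the paper rest on the following inequality.

\begin{theorem}[Resolvent inequality]\label{th:res}
Let $\cG$ be a generator with $\alpha(\cG)\le-\gamma<0$, and let $\cR:=-\cG^{-1}$. Then, for all $Q\succeq0$ in $\V$,
\begin{equation}\label{eq:res}
\cR^2(Q)\preceq\frac{4n-2}{\gamma}\,\cR(Q).
\end{equation}
\end{theorem}
\begin{proof}
By continuity, we may assume that $Q\succ0$, so that $B:=\cR(Q)\succ0$. Conjugating $\cG$ by $Y\mapsto B^{1/2}YB^{1/2}$ preserves the hypotheses and reduces the problem to the case $B=I$. Thus $\cG(I)\preceq0$, and we have to bound $\cR(I)$.

Let $0<\gamma'<\gamma$ and $H:=-(\cG+\gamma'\Id)^{-1}(I)$. Then $H\succ0$ and $\cG(H)\preceq-\gamma'H$. Write $H=\sum_kh_k\Pi_k$, where the $\Pi_k\in\V$ are rank-one eigenprojections. For $s>0$, define
\begin{equation*}
U_s:=s(H+sI)^{-1},\qquad V_s:=H(H+sI)^{-1},\qquad\theta_k:=h_k/s.
\end{equation*}
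Since $U_s+V_s=I$ and $V_s=\sum_k\frac{\theta_k}{1+\theta_k}\Pi_k$, expanding both sides gives the identity
\begin{equation}\label{eq:ando}
\frac1sU_s\cG(H)U_s+V_s\cG(I)V_s-\cG(V_s)=\sum_{k=1}^n\frac{1}{1+\theta_k}(\theta_kU_s-V_s)\,\cG(\Pi_k)\,(\theta_kU_s-V_s).
\end{equation}
We have $\Pi_k(\theta_kU_s-V_s)=0$, so each term on the right is positive semidefinite by Proposition \ref{prop:basic}(b). Therefore
\begin{equation*}
\cG(V_s)\preceq-\gamma'sH(H+sI)^{-2}.
\end{equation*}
Sum this inequality over $s=h_1,\ldots,h_n$ and let $Z:=\sum_jV_{h_j}$. On the $k$-th eigenvector of $H$, the choice $s=h_k$ gives $sH(H+sI)^{-2}$ the eigenvalue $1/4$ and $V_s$ the eigenvalue $1/2$. The other choices contribute nonnegative amounts to the first sum and at most one each to the second. Hence $-\cG(Z)\succeq(\gamma'/4)I$ and $Z\preceq(n-1/2)I$. Applying $\cR$ yields $\cR(I)\preceq4Z/\gamma'\preceq(4n-2)I/\gamma'$, and we let $\gamma'\to\gamma$.
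\end{proof}

The sign of \eqref{eq:ando} is an infinitesimal form of Ando's inequality for parallel sums under positive maps \cite{Ando}. The constant in \eqref{eq:res} comes from using one parallel sum for each eigenvalue of $H$.

\section{Linear Matrix-Valued Time-Invariant Systems}\label{sec:LTI}

This section studies the solution of the Lyapunov equation of a single generator. Its eigenvalues are controlled in Proposition \ref{prop:gap} and its dependence on the generator in Proposition \ref{prop:compare}. Theorem \ref{th:LTI} collects the consequences for time-invariant systems.

\subsection{Preliminaries}

Let $\cC$ be a generator and let $L,a,\gamma$ satisfy
\begin{equation}\label{eq:standing}
\|\cC\|\le L,\qquad\alpha(\cC)\le a,\qquad|a|\le L,\qquad0<\gamma\le L.
\end{equation}
We set
\begin{equation}\label{eq:defs}
\cG:=\cC^*-(a+\gamma)\Id,\qquad\cR:=-\cG^{-1},\qquad P:=\cR(I),\qquad\kappa:=\frac{36\,n^{3/2}L}{\gamma}.
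\end{equation}
The matrix $P\succ0$ solves $\cC^*(P)=(a+\gamma)P-I$ and is called the \textbf{Lyapunov matrix} of $\cC$. We have $\|\cG(Y)\|\le3L\|Y\|$, and Theorem \ref{th:res} gives
\begin{equation}\label{eq:RP}
\cR(P)\preceq\frac{4n-2}{\gamma}P.
\end{equation}
Write $P=\sum_kp_k\Pi_k$ with $\Pi_k=u_ku_k^\T$ and $p_1\le\ldots\le p_n$. We say that the index $k$ belongs to the block that supports $u_k$. Let $w_k:=1$ if $k$ is the smallest index belonging to its block, and $w_k:=2$ otherwise. Then $w_1=1$ and $\sum_kw_k=d$.

\subsection{Estimates for the Lyapunov matrix}

\begin{proposition}\label{prop:gap}
Under \eqref{eq:standing}, the following statements hold:
\begin{enumerate}[(a)]
\item For every $k<n$, there exists $l>k$ such that $p_l\le\kappa^{w_l}p_k$.
\item We have $\cond(P)\le\kappa^{d-1}$ and $(3L)^{-1}I\preceq P\preceq\kappa^dL^{-1}I$.
\item If $i$ and $j$ belong to the same block and $(i,j)\ne(1,1)$, then $p_n\le\kappa^{d-2}\sqrt{p_ip_j}$.
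\end{enumerate}
\end{proposition}
\begin{proof}
The relation $u_j^\T\cG(P)u_j=-1$ can be written as
\begin{equation}\label{eq:rates}
1+\sum_{i\ne j}p_i\,u_j^\T\cG(\Pi_i)u_j=-p_j\,u_j^\T\cG(\Pi_j)u_j\le3Lp_j.
\end{equation}
Every term of the sum is nonnegative by Proposition \ref{prop:basic}(b). In particular, $3Lp_j\ge1$.\\

\noindent\textbf{Proof of statement (a).} Suppose that $p_l>\kappa^{w_l}p_k$ for all $l>k$. Define
\begin{equation*}
P_-:=\sum_{j\le k}p_j\Pi_j,\qquad P_+:=P-P_-,\qquad W:=-\cG(P_+)=I+\cG(P_-).
\end{equation*}
We partition $P^{-1/2}WP^{-1/2}$ according to the subspaces $\mathcal{U}_-:=\mathrm{span}\{u_j:j\le k\}$ and $\mathcal{U}_+:=\mathcal{U}_-^\perp$.

The part on $\mathcal{U}_-$ is negative semidefinite by Proposition \ref{prop:basic}(b), because $P_+$ vanishes there. The part on $\mathcal{U}_+$ has norm at most $6L/\kappa$, because $\|W\|\le1+3Lp_k\le6Lp_k$ and $p_{k+1}>\kappa p_k$.

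For the off-diagonal part, let $j\le k$ and let $y\in\mathcal{U}_+$ be a unit vector. The matrix $P_--p_j\Pi_j$ is positive semidefinite and annihilates both $u_j$ and $y$. The quadratic form of $\cG(P_--p_j\Pi_j)$ is therefore nonnegative on their span. Its value at $u_j$ is at most $3Lp_j$ by \eqref{eq:rates}, and its value at $y$ is at most $3Lp_k$. The Cauchy--Schwarz inequality gives
\begin{equation*}
|u_j^\T Wy|\le p_j|u_j^\T\cG(\Pi_j)y|+3L\sqrt{p_jp_k}\le6L\sqrt{p_jp_k}.
\end{equation*}
For $l>k$, the entry $u_j^\T Wu_l$ vanishes unless $j$ and $l$ belong to the same block. In that case $w_l=2$ and $\sqrt{p_l}>\kappa\sqrt{p_k}$. Each of the $k$ rows of the off-diagonal part of $P^{-1/2}WP^{-1/2}$ thus has Euclidean norm at most $6L/\kappa$. Altogether,
\begin{equation*}
W\preceq\frac{6L(1+\sqrt{n-1})}{\kappa}P\preceq\frac{9L\sqrt n}{\kappa}P=\frac{\gamma}{4n}P.
\end{equation*}
Applying $\cR$ and using \eqref{eq:RP}, we get $P_+\preceq\frac{4n-2}{4n}P$. This is impossible since $P_+u_n=Pu_n$.\\

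\noindent\textbf{Proof of statements (b) and (c).} Iterating (a) gives
\begin{equation*}
p_n\le\kappa^{w_{j+1}+\ldots+w_n}p_j,\qquad j=1,\ldots,n.
\end{equation*}
The exponent equals $d-1$ for $j=1$. It is at most $d-2$ for $j\ge2$, and at most $d-3$ if $j\ge2$ belongs to the same block as $1$. This proves (c) and the bound on $\cond(P)$. Finally, $p_1P=\cR(p_1I)\preceq\cR(P)$, so that $p_1\le4n/\gamma\le\kappa/L$ and $p_n\le\kappa^d/L$.
\end{proof}

The direct estimate for the relative sensitivity of $P$ to the generator is $\|P\|$, which can be of order $\kappa^d$. The next result saves one power of $\kappa$ by normalizing.

\begin{proposition}\label{prop:compare}
Let two generators $\cC$ and $\cC'$ satisfy \eqref{eq:standing} with the same $L,a,\gamma$. Let $P,P'$ be their Lyapunov matrices, and set $\hat P:=P/\|P\|$ and $\hat P':=P'/\|P'\|$. Then
\begin{equation*}
\hat P'\preceq\left(1+\frac{\kappa^{d-1}}{L}\|\cC'-\cC\|\right)\hat P.
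\end{equation*}
\end{proposition}
\begin{proof}
Let $\eta:=\|\cC'-\cC\|$ and $Z:=(\cC'-\cC)^*(\hat P')$, so that $\|Z\|\le\eta$. The Lyapunov equation of $\cC'$ reads $-\cG(\hat P')=I/\|P'\|+Z$. Define $W:=Z-(u_1^\T Zu_1)I$. Since $\cR(I)$ is a multiple of $\hat P$, there is a real number $b$ such that
\begin{equation*}
\hat P'=b\hat P+\cR(W).
\end{equation*}
The entry $u_i^\T Wu_j$ vanishes when $(i,j)=(1,1)$ and when $i,j$ belong to different blocks. Proposition \ref{prop:gap}(c) applies to all the other entries and gives
\begin{equation*}
\|\hat P^{-1/2}W\hat P^{-1/2}\|_F\le\kappa^{d-2}\|W\|_F\le2\sqrt n\,\kappa^{d-2}\eta.
\end{equation*}
By \eqref{eq:RP}, we obtain $\pm\cR(W)\preceq\eps\hat P$, where $\eps:=8n^{3/2}\kappa^{d-2}\eta/\gamma\le\kappa^{d-1}\eta/(2L)$. Hence
\begin{equation*}
(b-\eps)\hat P\preceq\hat P'\preceq(b+\eps)\hat P.
\end{equation*}
Evaluating the left inequality at $u_n$ and using $\hat P'\preceq I$ shows that $b\le1+\eps$. The right inequality then proves the result.
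\end{proof}

\subsection{Transient growth and an extremal chain}\label{sec:chain}

We now introduce the generator on which the lower bounds are built. Let $\mathcal{I}$ be the set of all $k<n$ such that the coordinates $k$ and $k+1$ lie in the same block, and define
\begin{equation*}
J:=\sum_{k\in\mathcal{I}}e_{k+1}e_k^\T,\qquad\cN(X):=\He[JX]+\sum_{k<n,\ k\notin\mathcal{I}}X_{kk}\,e_{k+1}e_{k+1}^\T,\qquad E:=e_1e_1^\T,\qquad F:=e_ne_n^\T.
\end{equation*}
This operator has the form \eqref{eq:CT} and leaves $\V$ invariant. Each block is a chain of integrators whose last coordinate drives the next block.

Set $g_1:=0$, and let $g_{k+1}-g_k$ be equal to $2$ if $k\in\mathcal{I}$ and to $1$ otherwise. To the entry $(k,l)$ of a block we assign the \textbf{degree} $(g_k+g_l)/2\in\{0,\ldots,d-1\}$. The operator $\cN$ raises the degree by exactly one, so it is nilpotent. The only entry of degree $d-1$ is $(n,n)$. Moreover, $\cN$ acts on the entries with nonnegative coefficients and connects $(k,k)$ to $(k+1,k+1)$ in one or two steps. There is therefore a $\nu>0$ such that
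\begin{equation}\label{eq:nu}
\cN^{d-1}(E)=\nu F,\qquad\langle F,e^{t\cN}E\rangle=\frac{\nu\,t^{d-1}}{(d-1)!},\qquad\langle F,(s\,\Id-\cN)^{-1}E\rangle=\frac{\nu}{s^{d}}.
\end{equation}
For $q\ge0$, the nonzero eigenvalues of the generator $\cN+q\langle F,\cdot\rangle E$ are the solutions of $q\nu s^{-d}=1$. Thus
\begin{equation}\label{eq:loop}
\alpha\big(\cN+q\langle F,\cdot\rangle E\big)=(\nu q)^{1/d}.
\end{equation}

\begin{theorem}[LTI case]\label{th:LTI}
Let $\cC,\cC'$ be generators of norm at most $L$, let $0<\gamma\le L$, and let $\kappa$ be as in \eqref{eq:defs}. Then the following statements hold:
\begin{enumerate}[(a)]
\item There exists $P\succ0$ in $\V$ such that $\cC^*(P)\preceq(\alpha(\cC)+\gamma)P$ and $\cond(P)\le\kappa^{d-1}$.
\item For all $t\ge1/L$, we have $\|e^{t\cC}\|\le e\,(36n^{3/2}Lt)^{d-1}e^{\alpha(\cC)t}$.
\item If $\|\cC'-\cC\|\le L\kappa^{-d}$, then $|\alpha(\cC')-\alpha(\cC)|\le\gamma$.
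\end{enumerate}
None of the exponents $d-1$, $d-1$ and $d$ can be lowered, even at the cost of a constant depending on $\V$.
\end{theorem}
\begin{proof}
Take $a=\alpha(\cC)$. Statement (a) follows from Proposition \ref{prop:gap}(b). Statement (b) follows from (a) with $\gamma=1/t$ and from Proposition \ref{prop:basic}(d). In (c), we have $\|\cC'-\cC\|\|P\|\le1$. Hence $(\cC')^*(P)\preceq(a+\gamma)P$ and $\alpha(\cC')\le\alpha(\cC)+\gamma$, and the two generators play symmetric roles.

Optimality in (b) follows from \eqref{eq:nu}. It implies optimality in (a), since a smaller exponent there would carry over to (b). Optimality in (c) follows from \eqref{eq:loop}.
\end{proof}

These bounds are not explained by the Jordan structure alone. When $M=1$, every small perturbation of $X\mapsto\trace(X)I$ is a positive operator, so generators can have Jordan blocks of size $n(n+1)/2-1$.

The chain also shows that the constant in Theorem \ref{th:res} is asymptotically optimal for $M=1$. Take $\cG=\cN^*-\Id$ and $Q=F$. The ratio of $x^\T\cR^2(Q)x$ to $x^\T\cR(Q)x$ is $\int_0^\infty te^{-t}f^2\d t/\int_0^\infty e^{-t}f^2\d t$, where $f(t)=e_n^\T e^{tJ}x$ is an arbitrary polynomial of degree less than $n$. The maximum of this ratio is the largest zero of the $n$-th Laguerre polynomial, which is $(4-o(1))n$ \cite{Szego}.

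\section{Slowly Varying Matrix-Valued Continuous-Time Systems}\label{sec:CT}

The bound \eqref{eq:main} is proved in Theorem \ref{th:CT}, and the matching examples are constructed in Theorem \ref{th:example}. The averaged test is treated in Theorem \ref{th:avg}, and systems with slowly varying coefficients in Theorem \ref{th:coef}.

\subsection{Preliminaries}

Let $t\mapsto\cC_t$, $t\ge0$, be a bounded and piecewise continuous family of generators, and let $S(t,s)$ be the state-transition operator of $\dot X=\cC_t(X)$. If we freeze $\cC_t$ at the left endpoints of finer and finer partitions of $[s,t]$, the resulting step functions converge to it in $L^1$. By Gr\"onwall's inequality, the corresponding products of exponentials converge to $S(t,s)$. In particular, $S(t,s)$ is positive. The total variation of the family on $[s,t]$, in operator norm, is denoted by $\Var(s,t)$.

\begin{definition}
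The \textbf{uniform growth rate} $\Lambda$ is the infimum of all $\lambda$ for which $e^{-\lambda(t-s)}\|S(t,s)\|$ is bounded over $t\ge s\ge0$.
\end{definition}

The system is uniformly exponentially stable if and only if $\Lambda<0$. For a $T$-periodic system, we have $\Lambda=T^{-1}\log\rho(S(T,0))$.

\subsection{Stability analysis}

As in \cite{Gao}, we state the estimate in terms of total variation, which allows for jumps of the generator.

\begin{theorem}\label{th:CT}
Assume that $\|\cC_t\|\le L$ for all $t$, and let $a:=\sup_t\alpha(\cC_t)$. Then the following statements hold:
\begin{enumerate}[(a)]
\item For all $\gamma\in(0,L]$ and $t\ge s\ge0$, with $\kappa$ as in \eqref{eq:defs},
\begin{equation*}
\|S(t,s)\|\le\kappa^{d-1}\exp\left((a+\gamma)(t-s)+\frac{\kappa^{d-1}}{L}\Var(s,t)\right).
\end{equation*}
\item If $\delta>0$ and $\Var(s,t)-\delta(t-s)$ is bounded above, then \eqref{eq:main} holds. This is the case, in particular, for $\delta$-Lipschitz families.
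\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of statement (a).} Take a partition $s=t_0<\ldots<t_q=t$ and replace the generator by $\cC_{t_j}$ on $[t_j,t_{j+1})$. Let $\hat P_j$ be the normalized Lyapunov matrix of $\cC_{t_j}$, and let $X(\cdot)\succeq0$ be a solution of the frozen system. Propositions \ref{prop:basic}(d) and \ref{prop:compare} give
\begin{equation*}
\langle\hat P_{j+1},X(t_{j+1})\rangle\le\exp\left((a+\gamma)(t_{j+1}-t_j)+\frac{\kappa^{d-1}}{L}\|\cC_{t_{j+1}}-\cC_{t_j}\|\right)\langle\hat P_j,X(t_j)\rangle.
\end{equation*}
We multiply these inequalities, use $\kappa^{1-d}I\preceq\hat P_j\preceq I$, and refine the partition.\\

\noindent\textbf{Proof of statement (b).} Choose $\gamma=36n^{3/2}L(\delta/L^2)^{1/d}$, so that $\kappa^d=L^2/\delta$. If $\gamma\le L$, then (a) gives $\Lambda\le a+\gamma+L/\kappa\le a+2\gamma$. If $\gamma>L$, then $\Lambda\le L\le a+2L\le a+2\gamma$.
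\end{proof}

\subsection{Optimality of the exponent}

The examples close the chain $\cN$ through weak noise terms and modulate them in two successive pulses. The first pulse preserves the left Perron eigenvector, and the second one preserves the right Perron eigenvector. The frozen abscissa therefore never changes, but the two pulses together amplify the solution.

\begin{theorem}\label{th:example}
For every block structure, there exists $c\in(0,1/2]$ with the following property. For every $\delta\in(0,1]$, there is a system of the form \eqref{eq:CT}, with smooth periodic coefficients and leaving $\V$ invariant, such that, on $\V$ and for all $t$,
\begin{equation*}
\|\cC_t\|\le\frac12,\qquad\|\dot\cC_t\|\le\delta,\qquad\alpha(\cC_t)=0,\qquad\Lambda\ge c\,\delta^{1/d}.
\end{equation*}
\end{theorem}
\begin{proof}
We use the notation of Section \ref{sec:chain}.\\

\noindent\textbf{Step 1: the unperturbed generator.} Let $\cB(X):=\cN(X)+\trace(X)E+\langle F,X\rangle I$. Expand $e^{t\cB}$ around $e^{t\cN}$ by iterating the variation of constants formula. All the terms are positive operators. Keeping only one of them, we get, for $t>0$ and $X\succeq0$ with $X\ne0$,
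\begin{equation*}
e^{t\cB}X\succeq\iint_{0<s_1<s_2<t}\trace(e^{s_1\cN}X)\,\langle F,e^{(s_2-s_1)\cN}E\rangle\,e^{(t-s_2)\cN}(I)\,\d s_1\d s_2\succ0.
\end{equation*}
The last inequality holds because both scalar factors are positive and $e^{(t-s_2)\cN}(I)\succ0$ for $s_2$ close to $t$.

We now use the Perron--Frobenius theorem for proper cones \cite[Chapter 1]{Berman}. If a linear map sends every nonzero element of the cone into its interior, then its spectral radius is a simple eigenvalue, all other eigenvalues have smaller modulus, and the right and left eigenvectors lie in the interiors of the cone and of its dual. Applied to $e^{\cB}$, this provides $X_0,Y_0\succ0$ in $\V$ with $\langle Y_0,X_0\rangle=1$ such that $\cB_0:=\cB-\alpha(\cB)\Id$ satisfies
\begin{equation}\label{eq:PF}
\cB_0(X_0)=0,\qquad\cB_0^*(Y_0)=0,\qquad\lim_{t\to\infty}e^{t\cB_0}=\langle Y_0,\cdot\rangle X_0.
\end{equation}

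\noindent\textbf{Step 2: two directions of perturbation.} Define
\begin{equation*}
G:=\cN^*(F)-bF,\qquad H:=\cN(E)-b'E,\qquad\phi(t):=\langle G,e^{t\cB_0}H\rangle,
\end{equation*}
where $b$ and $b'$ are determined by $\langle G,X_0\rangle=0$ and $\langle Y_0,H\rangle=0$. The entries of $G$ have degree at least $d-2$, and those of $H$ have degree at most $1$.

The analytic function $\phi$ is not identically zero. Indeed, $\cB_0-\cN$ does not raise the degree, so that for $d\ge3$,
\begin{equation*}
\phi^{(d-3)}(0)=\langle\cN^*(F),\cN^{d-2}(E)\rangle=\nu.
\end{equation*}
For $d=2$, we have $\cN(E)=F$ and $\cN^*(F)=E$. Then $b,b'>0$ and $\phi(0)=-b-b'\ne0$. After changing the sign of $G$ if necessary, we can thus choose $\theta>0$ such that $\phi>0$ on $(0,2\theta)$.

Let $\psi\ge0$ be a nonzero smooth function with compact support in $(0,\theta)$. For $T>2\theta$ and $\eps>0$, let $\cB_t$ be the $T$-periodic family given on $[0,T]$ by
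\begin{equation*}
\cB_t(X):=\cB_0(X)+\eps\psi(t)\langle F,X\rangle H+\eps\psi(t-\theta)\langle G,X\rangle E.
\end{equation*}
For small $\eps$, this operator has the form \eqref{eq:CT} with smooth coefficients. Besides those of $\cN$, its noise matrices are
\begin{equation*}
\big(I+\eps\psi(t)H\big)^{1/2}e_ke_n^\T\quad\textnormal{and}\quad e_1e_k^\T\big(I+\eps\psi(t-\theta)G\big)^{1/2},\qquad k=1,\ldots,n.
\end{equation*}
The two pulses have disjoint supports. At each time, we therefore have $\cB_t^*(Y_0)=0$ or $\cB_t(X_0)=0$. Zero is then an eigenvalue, and Proposition \ref{prop:basic}(d), applied to $\cB_t$ or to $\cB_t^*$, gives $\alpha(\cB_t)=0$.\\

\noindent\textbf{Step 3: instability.} Let $S$ be the state-transition operator of $\cB_t$, and expand $\langle Y_0,S(2\theta,0)X_0\rangle$ in powers of $\eps$. A term vanishes if its earliest perturbation comes from the second pulse, since $\langle G,X_0\rangle=0$. It also vanishes if its latest perturbation comes from the first pulse, since $\langle Y_0,H\rangle=0$. Consequently,
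\begin{equation*}
\langle Y_0,S(2\theta,0)X_0\rangle=1+\eps^2\langle Y_0,E\rangle\langle F,X_0\rangle\int_\theta^{2\theta}\!\!\int_0^\theta\psi(t-\theta)\phi(t-s)\psi(s)\,\d s\,\d t+O(\eps^3).
\end{equation*}
Fix a small $\eps$ for which this number exceeds one. By \eqref{eq:PF}, as $T\to\infty$, the operator $S(T,0)=e^{(T-2\theta)\cB_0}S(2\theta,0)$ converges to a rank-one operator that has this number as an eigenvalue. We can thus fix $T$ such that $\rho(S(T,0))>1$. The family $\cB_t$ then has a growth rate $\Lambda_0>0$.\\

\noindent\textbf{Step 4: rescaling.} For $h\in(0,1]$, let $\mathcal{T}_h$ be the congruence by $\diag(h^{-g_1/2},\ldots,h^{-g_n/2})$. It multiplies the entries of degree $j$ by $h^{-j}$. Define
\begin{equation}\label{eq:scale}
\cC^h_t:=h\,\mathcal{T}_h\,\cB_{ht}\,\mathcal{T}_h^{-1}.
\end{equation}
This family has the form \eqref{eq:CT}, its frozen abscissa is zero, and its growth rate is $h\Lambda_0$.

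In \eqref{eq:scale}, a component of $\cB_{ht}$ that changes the degree by $j$ is multiplied by $h^{1-j}$. All components have $j\le1$, and the time-dependent ones have $j\le2-d$. Differentiation in time brings one more factor $h$. There is therefore a $K\ge1$, independent of $h$, such that
\begin{equation}\label{eq:K}
\|\cC_t^h\|\le K,\qquad\|\dot\cC_t^h\|\le Kh^d.
\end{equation}
The family $(2K)^{-1}\cC^h_{t/(2K)}$ with $h=\delta^{1/d}$ has all the required properties, with $c=\Lambda_0/(2K)\le1/2$.
\end{proof}

The two theorems together locate the speed at which the spectral test fails.

\begin{corollary}[Critical speed]\label{cor:speed}
Let $\delta_*(\gamma)$ be the supremum of all $\delta$ such that every $\delta$-Lipschitz family of generators with $\|\cC_t\|\le1$ and $\alpha(\cC_t)\le-\gamma$ is uniformly exponentially stable. With $c$ as in Theorem \ref{th:example}, we have, for $0<\gamma\le c$,
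\begin{equation*}
\left(\frac{\gamma}{72\,n^{3/2}}\right)^{d}\le\delta_*(\gamma)\le\left(\frac{\gamma}{c}\right)^{d}.
\end{equation*}
The same bounds hold if only smooth periodic systems of the form \eqref{eq:CT} are allowed.
\end{corollary}
\begin{proof}
The lower bound follows from \eqref{eq:main}. For the upper bound, take $\delta=(\gamma/c)^d$ in Theorem \ref{th:example} and subtract $\gamma\,\Id$. The resulting system has $\Lambda\ge0$.
\end{proof}

\subsection{Averaged spectral abscissa}

One may wish to tolerate unstable frozen generators, provided that the abscissa is negative on average. This costs exactly one unit in the exponent.

\begin{theorem}\label{th:avg}
Let $0<\delta\le1$, and consider $\delta$-Lipschitz families of generators with $\|\cC_t\|\le1$. Then the following statements hold:
\begin{enumerate}[(a)]
\item There exists $\beta$, depending only on $\V$ and $\delta$, such that every such family satisfies
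\begin{equation*}
\|S(t,s)\|\le\beta\exp\left(\int_s^t\alpha(\cC_u)\,\d u+78\,n^{3/2}\delta^{1/(d+1)}(t-s)\right),\qquad t\ge s\ge0.
\end{equation*}
\item For some periodic family of this kind, of the form \eqref{eq:CT}, the rate $\Lambda$ exceeds the mean of $\alpha(\cC_t)$ by at least $c\,\delta^{1/(d+1)}$, where $c>0$ depends only on $\V$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of statement (a).} Take $L=1$, $\kappa=\delta^{-1/(d+1)}$ and $\gamma=36n^{3/2}/\kappa$. If $\gamma>1$, the claim follows from $\|S(t,s)\|\le e^{t-s}$ and $\alpha(\cC_u)\ge-1$. Assume now that $\gamma\le1$.

Let $t_j:=j\kappa/2$ and $a_j:=\alpha(\cC_{t_j})$, and let $P_j$ be the Lyapunov matrix of $\cC_{t_j}$ for $a=a_j$. We have $I/3\preceq P_j\preceq\kappa^dI$. On $[t_j,t_{j+1}]$, we have $\|\cC_t-\cC_{t_j}\|\le\kappa^{-d}/2$. The Lyapunov equation and Theorem \ref{th:LTI}(c) then give
\begin{equation}\label{eq:window}
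\cC_t^*(P_j)\preceq(a_j+\gamma)P_j-\tfrac12I,\qquad|\alpha(\cC_t)-a_j|\le\gamma.
\end{equation}
On this interval, $\langle P_j,X(t)\rangle$ therefore grows at a rate of at most $\alpha(\cC_t)+2\gamma$ along positive semidefinite solutions.

For $z>a_{j+1}$, let $Y(z):=(z\,\Id-\cC_{t_{j+1}}^*)^{-1}(I)$. From \eqref{eq:window} at $t=t_{j+1}$, we get $Y(a_{j+1}+2\gamma)\preceq2P_j$. Differentiating and using Theorem \ref{th:res} shows that $(z-a_{j+1})^{4n-2}Y(z)$ is nondecreasing. Hence
\begin{equation*}
P_{j+1}=Y(a_{j+1}+\gamma)\preceq2^{4n-1}P_j\preceq e^{3n}P_j.
\end{equation*}
The changes of Lyapunov matrix add at most $6n/\kappa$ to the growth rate, and $2\gamma+6n/\kappa\le78n^{3/2}/\kappa$.\\

\noindent\textbf{Proof of statement (b).} Let $\cB_t:=\cN+q(t)\langle F,\cdot\rangle E$ with $q(t)=1+\sin(2\pi t/T)$. As $T\to0$, its transition operator over one period is $\Id+T(\cN+\langle F,\cdot\rangle E)+O(T^2)$. By \eqref{eq:loop}, its growth rate tends to $\nu^{1/d}$. The mean of $\alpha(\cB_t)=(\nu q(t))^{1/d}$ does not depend on $T$, and it is smaller than $\nu^{1/d}$ by strict concavity. Fix $T$ such that the growth rate exceeds this mean, and apply the rescaling \eqref{eq:scale}. The difference is multiplied by $h$. The time-dependent component now changes the degree by $1-d$, so the speed is $O(h^{d+1})$. We conclude as in Step 4 of the proof of Theorem \ref{th:example}.
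\end{proof}

\subsection{Systems with slowly varying coefficients}

The generator is quadratic in the noise matrices, so a weak noise can vary much faster than the generator does. When the coefficients themselves vary slowly, noise has no effect on the exponent. We absorb $\mu/2$ into $A_0$ and write $B:=\col(A_1,\ldots,A_N)$.

\begin{theorem}\label{th:coef}
Let $M=1$ and $0<\delta\le1$. Consider systems \eqref{eq:CT} with $\mu=0$ for which $A_0$ and $B$ are $\delta$-Lipschitz and bounded by one in spectral norm, and let $a:=\sup_t\alpha(\cC_t)$. Then the following statements hold:
\begin{enumerate}[(a)]
\item Every such system satisfies $\Lambda\le a+216\,n^{3/2}\delta^{1/(n+1)}$.
\item Some periodic system of this kind with $B=0$ satisfies $\Lambda\ge a+c\,\delta^{1/(n+1)}$, where $c>0$ depends only on $n$.
\end{enumerate}
\end{theorem}

Statement (b) is the classical attainability of the freezing exponent \cite{Izobov}. A proof is included to keep the paper self-contained.

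\begin{proof}
\textbf{Proof of statement (a).} We can take $L=3$. Let $\kappa=\delta^{-1/(n+1)}$ and $\gamma=108n^{3/2}/\kappa$. We must show that $\Lambda\le a+2\gamma$, which is immediate if $\gamma>3$. Otherwise, let $P(t)$ be the Lyapunov matrix of $\cC_t$. It is locally Lipschitz, and for almost every $t$,
\begin{equation*}
\dot P=\cR(Z),\qquad Z:=\He[P\dot A_0]+\He[B^\T(I_N\otimes P)\dot B].
\end{equation*}
Let $\tilde B:=(I_N\otimes P^{1/2})BP^{-1/2}$. Multiplying the Lyapunov equation by $P^{-1}$ and taking the trace gives $2\trace(A_0)+\|\tilde B\|_F^2\le n(a+\gamma)\le6n$, so that $\|\tilde B\|^2\le8n$. Since $\cond(P)\le\kappa^{2n-2}$, we obtain
\begin{equation*}
\|P^{-1/2}ZP^{-1/2}\|\le2(1+\sqrt{8n})\kappa^{n-1}\delta\le8\sqrt n\,\kappa^{n-1}\delta.
\end{equation*}
By \eqref{eq:RP}, it follows that $\dot P\preceq32n^{3/2}\gamma^{-1}\kappa^{n-1}\delta P\preceq\kappa^n\delta P\preceq\gamma P$. Hence $\dot P+\cC_t^*(P)\preceq(a+2\gamma)P$. The uniform bounds of Proposition \ref{prop:gap}(b) complete the argument.\\

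\noindent\textbf{Proof of statement (b).} When $B=0$, both $\Lambda$ and $a$ are twice the corresponding quantities for $\dot x=A_0(t)x$. Let $A:=\sum_{k<n}e_ke_{k+1}^\T-e_ne_1^\T$, so that $e_1^\T(sI-A)^{-1}e_n=1/(s^n+1)$. Its rightmost eigenvalues are $\lambda=e^{i\pi/n}=:\sigma+i\omega$ and $\bar\lambda$, and the residue at $\lambda$ is $-\lambda/n$.

Choose a smooth $r\ge0$ with integral one and support in $(0,\pi/\omega)$, so concentrated that $\hat r:=|\int r(t)e^{2i\omega t}\d t|>\sigma$. Extend $A+\eps r(t)e_ne_1^\T$ periodically with period $T_\eps:=\pi/\omega+\eps/n$. For small $\eps>0$, its frozen abscissa is $\sigma(1-\eps r(t))^{1/n}\le\sigma$. Its monodromy matrix is
\begin{equation*}
e^{\pi A/\omega}\big(I+\eps W+O(\eps^2)\big),\qquad W:=\frac An+\int r(t)\,e^{-tA}e_ne_1^\T e^{tA}\,\d t.
\end{equation*}
The eigenvectors of $A$ for $\lambda$ and $\bar\lambda$ span the eigenspace of $e^{\pi A/\omega}$ for the semisimple eigenvalue $-e^{\pi\sigma/\omega}$. In this basis, the spectral compression of $W$ has zero diagonal and conjugate off-diagonal entries of modulus $\hat r/n$. Its eigenvalues are thus $\pm\hat r/n$. A semisimple eigenvalue splits, to first order, according to the eigenvalues of the compressed perturbation \cite[Chapter II]{Kato}. One multiplier therefore has modulus
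\begin{equation*}
e^{\pi\sigma/\omega}\big(1+\eps\hat r/n+o(\eps)\big)>e^{\sigma T_\eps}
\end{equation*}
for small $\eps$. Fix such an $\eps$, so that the growth rate exceeds $\sigma$.

Finally, for $h\in(0,1]$, the matrix $A_0(t):=\sum_{k<n}e_ke_{k+1}^\T-h^n(1-\eps r(ht))e_ne_1^\T$ is similar to $h(A+\eps r(ht)e_ne_1^\T)$ through a constant diagonal matrix. It has norm one and speed $O(h^{n+1})$, and its excess growth rate is proportional to $h$. We take $h$ to be a small multiple of $\delta^{1/(n+1)}$.
\end{proof}

\subsection{Applications}

\subsubsection{Stochastic LTV systems}

Consider $\d x=A_0(t)x\,\d t+\sum_iA_i(t)x\,\d W_i$ in $\mathbb{R}^n$, with independent Wiener processes. Its second moment solves \eqref{eq:CT}, and every system \eqref{eq:CT} arises in this way once $\mu/2$ is absorbed into $A_0$. By Corollary \ref{cor:speed} with $M=1$, the frozen test for mean-square stability is valid up to a speed of the generator of order $\gamma^{2n-1}$, and no further. A Poissonian jump $x\mapsto M_0(t)x$ with intensity $\lambda(t)\ge0$ adds $\lambda(t)(M_0(t)XM_0(t)^\T-X)$ to the generator. Theorem \ref{th:CT} therefore also covers slowly varying jump and sampling intensities, including intensities that vanish.

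\subsubsection{Markov jump systems and linear positive systems}

For a Markov jump linear system with $M$ modes and $q$ states, the mode-wise second moments evolve in $\V$ with $n_1=\ldots=n_M=q$. Theorem \ref{th:CT} applies with $d=M(2q-1)$, whereas vectorization gives the exponent $Mq(q+1)/2+1$. The blocks in our examples are coupled through resets of the state. For $q,M\ge2$, we do not claim that the exponent is optimal among Markov jump systems without resets.

For $M=n$, the generators are the $n\times n$ Metzler matrices, with the induced $1$-norm. The critical speed for linear positive systems is thus of order exactly $\gamma^n$, compared with $\gamma^{n+1}$ for general linear systems.

\subsubsection{Switched systems}

\begin{corollary}[Minimum dwell-time]
Let $T_*(\gamma)$ be the infimum of the minimum dwell-times that guarantee uniform exponential stability of every switched system whose modes are generators of norm at most one and abscissa at most $-\gamma$. Then, as $\gamma\to0$,
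\begin{equation*}
T_*(\gamma)=(d-1+o(1))\,\frac{\log(1/\gamma)}{\gamma}.
\end{equation*}
\end{corollary}
\begin{proof}
Let $T_0:=(d-1)\gamma^{-1}\log(1/\gamma)$ and $0<\eps<1$. For small $\gamma$, Theorem \ref{th:LTI}(b) gives $\|e^{t\cC}\|\le e^{-\eps\gamma t/4}$ for every mode and all $t\ge(1+\eps)T_0$. Since $\|e^{t\cC}\|\le e^t$ on shorter intervals, we get $T_*\le(1+\eps)T_0$.

Conversely, fix $b>0$ such that $b\cN$ and $b\cN^*$ have norm at most $1/2$. Alternate between $\cC:=b\cN-\gamma\,\Id$ and $\cC^*$, staying in each mode for a time $T=(1-\eps)T_0$. The operator $e^{T\cC^*}e^{T\cC}$ is self-adjoint. By \eqref{eq:nu}, its spectral radius is at least
\begin{equation*}
\|e^{T\cC}E\|_F^2\ge\left(e^{-\gamma T}\,\frac{\nu(bT)^{d-1}}{(d-1)!}\right)^2,
\end{equation*}
which tends to infinity as $\gamma\to0$.
\end{proof}

When $M=1$, the two modes of this example are free of noise. To first order, multiplicative noise therefore does not increase the worst-case dwell-time for a given mean-square margin.

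\section{Slowly Varying Matrix-Valued Discrete-Time Systems}\label{sec:DT}

Positive operators are generators, so the estimates of Section \ref{sec:LTI} also show how far the discrete-time spectral test \cite[Theorem 4.4]{Briat} extends. The exponent is again $1/d$.

\subsection{Stability analysis}

Consider $X(k+1)=\cD_k(X(k))$, where the $\cD_k$ are positive operators on $\V$. The systems of \cite{Briat} correspond to
\begin{equation}\label{eq:DT}
\cD_k(X)=\sum_{i=0}^NJ_i(k)XJ_i(k)^\T.
\end{equation}
Let $\varrho$ be the infimum of all $\lambda>0$ for which $\lambda^{j-k}\|\cD_{k-1}\cdots\cD_j\|$ is bounded over $k>j\ge0$.

\begin{theorem}\label{th:DT}
The following statements hold:
\begin{enumerate}[(a)]
\item If $\delta>0$, and if $\|\cD_k\|\le L$ and $\|\cD_{k+1}-\cD_k\|\le\delta$ for all $k$, then
\begin{equation*}
\varrho\le\sup_k\rho(\cD_k)+72\,n^{3/2}L\,(\delta/L)^{1/d}.
\end{equation*}
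\item For every block structure, there exist $L,c>0$ such that, for all small $\delta>0$, some periodic system of the form \eqref{eq:DT} satisfies the hypotheses of (a), has $\rho(\cD_k)=1$ for all $k$, and has $\varrho\ge1+c\,\delta^{1/d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of statement (a).} Let $a:=\sup_k\rho(\cD_k)$, $\kappa:=(L/\delta)^{1/d}$ and $\gamma:=36n^{3/2}L/\kappa$. If $\gamma>L$, then $\varrho\le L<\gamma$. Otherwise, each $\cD_k$ satisfies \eqref{eq:standing}. The normalized Lyapunov matrices satisfy $\kappa^{1-d}I\preceq\hat P_k\preceq I$ and, by Proposition \ref{prop:compare},
\begin{equation*}
\cD_k^*(\hat P_{k+1})\preceq(1+1/\kappa)\,\cD_k^*(\hat P_k)\preceq(1+1/\kappa)(a+\gamma)\hat P_k.
\end{equation*}
Hence $\varrho\le a+\gamma+2L/\kappa\le a+2\gamma$.\\

\noindent\textbf{Proof of statement (b).} Take $\cB_t$, $T$, $\Lambda_0$ and $\cC_t^h$ from the proof of Theorem \ref{th:example}. For a large integer $q$, let $h=T/q$ and $\cD_k:=\exp(\cC_k^h)$. We have $\cD_k(X)=\mathbb{E}[\Phi X\Phi^\T]$, where $\Phi$ is the fundamental matrix at time one of the diffusion associated with $\cC_k^h$. Writing $\mathbb{E}[\vect(\Phi)\vect(\Phi)^\T]$ as a sum of $n^2$ matrices $\vect(J_i)\vect(J_i)^\T$ puts $\cD_k$ in the form \eqref{eq:DT}.

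The sequence is $q$-periodic and $\rho(\cD_k)=1$. By \eqref{eq:K}, we have $\|\cD_k\|\le e^K=:L$ and $\|\cD_{k+1}-\cD_k\|\le KLh^d$. The product over one period is similar to $e^{h\cB_{(q-1)h}}\cdots e^{h\cB_0}$, whose spectral radius tends to $e^{\Lambda_0T}$ as $q\to\infty$. Thus $\varrho\ge1+\Lambda_0h/2$ for large $q$. It remains to choose the smallest $q$ such that $KLh^d\le\delta$.
\end{proof}

\subsection{Application to impulsive and sampled-data systems}

Let a system flow with a constant generator $\cC$ and jump with a constant positive operator $\mathcal{J}\ne0$, with dwell-times $T_k\in[T_{\min},T_{\max}]\subset(0,\infty)$. This covers time-invariant stochastic sampled-data loops, with the held input included in the state. Assume that $\rho(\mathcal{J}e^{T\cC})\le1-\gamma$ for every constant dwell-time $T$ in that range, and let $L:=\|\mathcal{J}\|e^{T_{\max}\|\cC\|}$. The operators $\cD_k=\mathcal{J}e^{T_k\cC}$ have norm at most $L$ and satisfy $\|\cD_{k+1}-\cD_k\|\le L\|\cC\||T_{k+1}-T_k|$. By Theorem \ref{th:DT}(a), the system is uniformly exponentially stable whenever
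\begin{equation*}
\|\cC\|\,\sup_k|T_{k+1}-T_k|<\left(\frac{\gamma}{72\,n^{3/2}L}\right)^d.
\end{equation*}

\section{Concluding statements and future works}

For bounded cone-preserving generators with a small margin $\gamma$, the frozen spectral test remains valid up to a speed of order $\gamma^{2n-M}$, and smooth periodic systems of the form \eqref{eq:CT} show that it can fail at this order. The same number $2n-M$ determines the worst-case transient growth, the conditioning of Lyapunov matrices, the modulus of continuity of the spectral abscissa and the asymptotic dwell-time. Two questions remain open. The first one is the optimal dependence of the prefactors on $n$. The second one is the exact exponent for structured subclasses, such as Markov jump systems without resets or sampled-data loops in which only the sampling interval varies.

\end{document}
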